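\documentclass[10pt,reqno]{amsart}

\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{conn}{Connelly's theorem}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\IM}{\operatorname{Int}M^C(L)}

\begin{document}

\title[Coulomb control of convex polygons]{Coulomb control of convex polygons\\ by the least number of charges}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Positive point charges are placed at the vertices of a planar
$n$-bar linkage, $n\ge 4$, with arbitrary sidelengths. We prove that
each strictly convex configuration is the unique global minimum of
the Coulomb potential for suitable positive charges, any two of which
may be prescribed. We determine all sets of vertices at which it is
enough to vary the (positive) charges in order to reach every
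strictly convex configuration. The least size of such a set is $n-3$
for $n\le 6$ and $n-2$ for $n\ge 7$, whatever the sidelengths. This
confirms a conjecture of Khimshiashvili, Panina and Siersma, and
gives a negative answer to their question whether $n-3$ charges
always suffice.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Preliminary remarks}
A closed chain of rigid bars with charged joints tends to a shape of
least electrostatic energy, so one can try to steer it by changing
the charges. Khimshiashvili, Panina and Siersma \cite{KPS} asked
whether all convex shapes can be obtained in this way with charges of
one sign. They showed that one variable charge is enough for a
quadrilateral. For a strictly convex equilateral pentagon they found
a unique pair of positive charges, at two given non-adjacent vertices,
which makes it a critical point of the potential. Together with
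Zolotov \cite{KPSZ} they then treated general pentagons, and proved
that the convex critical point is unique and is the global minimum.
We are not aware of a solution of the control problem for any $n\ge 6$.

Two problems on $n$-bar linkages are raised at the end of \cite{KPS}.
The first is the conjecture that an equilateral linkage can be
controlled if all $n$ charges may vary. The second is to find the least
number of variable charges, and in particular to decide whether it
equals the number $n-3$ of degrees of freedom. The value $n-3$ is
suggested again in \cite[Section 5]{KPSZ}. Here we solve both
problems for all $n$ and all sidelengths. The answer $n-3$ turns out
to be correct for hexagons and wrong for every linkage with seven or
more bars.

We use two classical tools. One is Connelly's theorem on stressed
convex polygons, together with his energy method \cite{Con}; it turns
convex critical points into global minima. The other is the system
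of Wachspress coordinates of a convex polygon \cite{Wac}. Our key
estimate says that equilibrium charges agree, up to bounded factors,
with the Wachspress coordinates of their centre of charge. Both the
positive and the negative results rest on it. In other contexts,
Wachspress coordinates have been related to stresses by Winter
\cite{Win} and combined with the Brouwer degree in \cite{Sto}.

\subsection*{Definitions and results}
We mostly keep the notation of \cite{KPS}. A \emph{linkage} $L$ is
given by $n\ge4$ positive sidelengths $l_1,\dots,l_n$. We always
assume that each of them is less than half of their sum. As is well
known, this holds if and only if they are the sides of some strictly
convex polygon. A \emph{configuration} is a tuple $P=(p_1,\dots,p_n)$
of points of $\R^2$ with $|p_kp_{k+1}|=l_k$; indices are taken
modulo $n$. Configurations up to isometry form the compact
\emph{moduli space} $M(L)$. Away from collinear configurations it is
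a smooth manifold of dimension $n-3$. The strictly convex
configurations form an open subset $\IM$.

Put $x_{ij}=|p_ip_j|$. A pair $ij$ of non-adjacent vertices is a
\emph{diagonal}. The (effective) \emph{Coulomb potential} of charges
$q=(q_1,\dots,q_n)\in(0,\infty)^n$ is
\begin{equation}\label{E}
E=E_q=\sum_{\text{diagonals }ij}\frac{q_iq_j}{x_{ij}}
=\sum_{\text{diagonals }ij}q_iq_j\,f(x_{ij}^2),\qquad f(u)=u^{-1/2}.
\end{equation}
The charges \emph{stabilize} $P$ if $P$ is a global minimum point of
$E$ on $M(L)$. Their \emph{centre} is the point
$z=\sum q_kp_k/\sum q_k$.

Choose a set $F$ of vertices and fix positive charges at these
vertices once and for all. The remaining $n-|F|$ vertices and their
charges are called \emph{controlling}. The control is \emph{complete}
if each $P\in\IM$ is stabilized by some positive values of the
controlling charges. It is necessary to ask for strict convexity:
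a non-collinear convex polygon with an angle $\pi$ is never
stabilized by positive charges (Lemma \ref{notcrit}).

A configuration is \emph{folded} if it consists of two straight
chains with common ends. We call $L$ \emph{non-folding} if it has no
folded configuration with pairwise distinct vertices. All generic
linkages and all equilateral linkages are non-folding.

\medskip
The \textbf{main results}, for an arbitrary linkage $L$ and positive
charges, are as follows.

\begin{enumerate}
\item A strictly convex critical point of $E$ is non-degenerate and is
the unique global minimum, even among spatial configurations. If $L$
is non-folding, such a point exists for all $q$ (Theorem \ref{direct}).

\item Each $P\in\IM$ has stabilizing charges. One may prescribe either
their centre, anywhere in the interior of $P$, or their values at any
two vertices (Theorem \ref{exist}). If the two vertices have a common
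neighbour, the other charges can be chosen smoothly in $P$
(Theorem \ref{smooth}).

\item The control is complete if and only if either $|F|\le2$, or
$|F|=3$ and every bar has an end in $F$. In the latter case the
stabilizing controlling charges are unique and depend smoothly on $P$.
Hence the least number of controlling charges is
$$n-3\ \text{ for } n=4,5,6,\qquad n-2\ \text{ for } n\ge7$$
(Proposition \ref{yes} and Theorem \ref{main}).
\end{enumerate}

\begin{rem}
The proofs use only that $f$ is smooth on $(0,\infty)$, that
$f'<0<f''$, and that $f(u)\to+\infty$ as $u\to0$. So all the theorems
hold as well with $x^{-\alpha}$, $\alpha>0$, or $-\ln x$ in place
of $1/x$.
\end{rem}

\section{Convex equilibria of a charged linkage}

Let $P$ be a non-collinear configuration. For velocities
$v=(v_1,\dots,v_n)$ of the vertices put
$$D_{ij}(v)=\langle p_i-p_j,\,v_i-v_j\rangle=\tfrac12\,d(x_{ij}^2)(v).$$
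We call $v$ a \emph{flex} if $D_{k,k+1}(v)=0$ for all $k$. The tangent
space $V=T_PM(L)$ consists of flexes modulo infinitesimal isometries,
and we regard the $D_{ij}$ as elements of $V^*$.

Real weights $w_{ij}=w_{ji}$, $i\ne j$, are said to \emph{balance} $P$
if $\sum_{i<j}w_{ij}D_{ij}=0$ in $V^*$. The weights of the bars play no
role in this condition, and we shall choose them as convenient.
Differentiating (\ref{E}), we see that a non-collinear $P$ with
distinct vertices is critical for $E$ if and only if it is balanced by
\begin{equation}\label{weights}
w_{ij}=\gamma_{ij}q_iq_j,\qquad \gamma_{ij}=-f'(x_{ij}^2)>0 .
\end{equation}

Convex polygons are oriented counterclockwise. For such a polygon put
$$e_k=\frac{p_{k+1}-p_k}{l_k},\qquad \sigma_k=\det(e_{k-1},e_k),\qquad
h_k(y)=\det(e_k,\,y-p_k).$$
Thus $\sigma_k$ is the sine of the angle at $p_k$. The function $h_k$
is affine, and on the polygon it is the distance to the line
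$p_kp_{k+1}$. If $P$ is strictly convex, then $\sigma_k>0$, and
$h_k(p_j)>0$ for $j\ne k,k+1$. By Cramer's rule,
\begin{equation}\label{cramer}
\sigma_k\,(y-p_k)=h_{k-1}(y)\,e_k-h_k(y)\,e_{k-1}\qquad (y\in\R^2).
\end{equation}

\begin{lemma}\label{tension}
Weights $w_{ij}$ balance $P\in\IM$ if and only if there are numbers
$T_1,\dots,T_n$ such that for all $k$
\begin{equation}\label{T}
\sigma_kT_k=\sum_{j\ne k}w_{kj}\,h_{k-1}(p_j),\qquad
\sigma_kT_{k-1}=\sum_{j\ne k}w_{kj}\,h_k(p_j).
\end{equation}
\end{lemma}
Proof. The form $\sum w_{ij}D_{ij}$ vanishes on all flexes if and only
if, as a form on $(\R^2)^n$, it equals $\sum_k(T_k/l_k)D_{k,k+1}$ for
some $T_k$. Comparing the coefficients of $v_k$, we rewrite this as
\begin{equation}\label{force}
\sum_{j\neq k}w_{kj}(p_j-p_k)=T_ke_k-T_{k-1}e_{k-1}.
\end{equation}
Now expand the left-hand side by (\ref{cramer}). \qed

\medskip
The next lemma is standard. Its second part is the infinitesimal
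version of Cauchy's arm lemma.

\begin{lemma}\label{arm}
Let $P\in\IM$.
\begin{enumerate}
\item The forms $D_{ij}$ of the $n-3$ diagonals issuing from one
vertex are a basis of $V^*$.
\item Let $\theta_k\in V^*$ be the differential of the interior angle
at $p_k$. For either of the two chains of bars joining the ends of a
diagonal $ij$, the form $D_{ij}$ is a linear combination, with positive
coefficients, of the $\theta_k$ at the inner vertices of that chain.
\end{enumerate}
\end{lemma}
Proof. (1) These diagonals cut $P$ into non-degenerate triangles.
Hence a flex annihilated by the $n-3$ forms is an infinitesimal
isometry.

(2) The length $x_{ij}$ is a function of the angles at the inner
vertices of the chain. If only the angle at $p_k$ varies, then $x_{ik}$
and $x_{kj}$ are constant, and by convexity $\angle p_ip_kp_j$ varies
at the same rate. By the law of cosines, the coefficient of $\theta_k$
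is $x_{ik}x_{kj}\sin\angle p_ip_kp_j>0$. \qed

\begin{lemma}\label{notcrit}
Let $P$ be a non-collinear configuration with distinct vertices. In
either of the following cases $P$ is not critical for any positive charges:
\begin{enumerate}
\item two consecutive bars lie on a supporting line of the convex hull of $P$;
\item $P$ has no self-intersections and is not convex.
\end{enumerate}
\end{lemma}
Proof. It suffices to find a flex for which all $D_{ij}$ are
non-negative and one is positive.

(1) As is done for pentagons in \cite{KPS}, move the common vertex of
the two bars along the outer normal of the line and keep the other
vertices at rest.

(2) Connelly, Demaine and Rote \cite{CDR} proved that a simple
non-convex polygon with no angle equal to $\pi$ has a flex with
$D_{ij}>0$ for all diagonals. Apply this to the polygon obtained by
erasing the vertices of $P$ with angle $\pi$, and extend the velocities
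affinely along its sides. The function
$\langle y-y',v(y)-v(y')\rangle$ is affine in each argument along each
side, since its quadratic part vanishes. So it is non-negative for all
pairs of vertices of $P$. \qed

\medskip
We need the following result of \cite{Con}; see also
\cite[Theorem 3.1]{CJTZ}.

\begin{conn}
Let $p_1,\dots,p_n$ be a strictly convex planar polygon. Let the numbers
$\omega_{ij}=\omega_{ji}$ be positive on the sides and negative on the
diagonals, and suppose that $\sum_{j\ne k}\omega_{kj}(p_j-p_k)=0$ for
all $k$. Then the quadratic form
$\sum_{i<j}\omega_{ij}(\xi_i-\xi_j)^2$ on $\R^n$ is positive semidefinite.
\end{conn}

Denote by $\mathcal O\subset(0,\infty)^n$ the set of those $q$ for which
$E_q$ has a strictly convex critical point.

\begin{thm}\label{direct}
\begin{enumerate}
\item Let $P\in\IM$ be critical for positive charges $q$. Then $P$ is a
non-degenerate minimum, and $E(P')>E(P)$ for each polygon $P'$ in any
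$\R^d$ which has the same sidelengths and is not congruent to $P$. No
other planar configuration without self-intersections is critical.
\item The set $\mathcal O$ is open, and the map
$\varphi:\mathcal O\to\IM$ taking $q$ to the minimum point of $E_q$ is smooth.
\item If $L$ is non-folding, then $\mathcal O=(0,\infty)^n$.
\end{enumerate}
\end{thm}
Proof. (1) Take the weights (\ref{weights}) on the diagonals and zero
weights on the bars. By (\ref{T}), all $T_k$ are positive. Put
$\omega_{k,k+1}=T_k/l_k$, and $\omega_{ij}=-w_{ij}$ on the diagonals.
In view of (\ref{force}), Connelly's theorem applies. Let $u_{ij}$ and
$u'_{ij}$ be the squared distances in $P$ and in $P'$. Applying the
theorem to each coordinate of $P'$, we get
$\sum\omega_{ij}u'_{ij}\ge0$. On the other hand,
$$\sum_{i<j}\omega_{ij}u_{ij}=
\sum_k\Big\langle p_k,\sum_{j\ne k}\omega_{kj}(p_k-p_j)\Big\rangle=0.$$
In the difference of the two sums the bars cancel, so
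$\sum q_iq_jf'(u_{ij})(u'_{ij}-u_{ij})\ge0$, where the sum is over the
diagonals. Consequently,
$$E(P')-E(P)\ \ge\sum_{\text{diagonals }ij}q_iq_j
\big[f(u'_{ij})-f(u_{ij})-f'(u_{ij})(u'_{ij}-u_{ij})\big].$$
As $f''>0$, the right-hand side is positive unless $P'$ is congruent to
$P$. Near $P$ it is at least a positive multiple of
$\sum_{j=3}^{n-1}(u'_{1j}-u_{1j})^2$. These $u_{1j}$ are local
coordinates by Lemma \ref{arm}(1), so the Hessian is positive definite.
The last assertion now follows from Lemma \ref{notcrit}.

(2) This follows from (1) and the implicit function theorem.

(3) The set $\mathcal O$ is non-empty by Theorem \ref{exist} below,
whose proof uses only part (1) of the present theorem. It remains to
show that $\mathcal O$ is closed in $(0,\infty)^n$. Let
$q^\nu\in\mathcal O$ tend to a positive $q$. We may assume that
$\varphi(q^\nu)\to P$. Then $P$ minimizes $E_q$; in particular, its
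vertices are distinct. Each bar of $P$ lies on a supporting line, and
the exterior angles belong to $[0,\pi]$ and add up to $2\pi$. If $P$
were collinear, two exterior angles would be $\pi$ and the rest $0$, so
$P$ would be folded. Thus $P$ is not collinear, and it is a critical
point. By Lemma \ref{notcrit}(1) its exterior angles belong to
$(0,\pi)$, so it is strictly convex. \qed

\begin{ex}
Part (3) fails without the assumption on $L$. Take $l=(1,2,1,2)$ and
$q=(t,1,1,1)$ with $t\ge27$. The diagonals $x=x_{13}$ and $y=x_{24}$
satisfy $x\le3$ and $x^2+y^2\le\sum l_k^2=10$. By convexity of $u^{-1/2}$,
$$\frac tx+\frac1y\ \ge\ \frac t3+1+\frac t{54}(9-x^2)+\frac12(1-y^2)
\ \ge\ \frac t3+1 .$$
So the minimum is attained at the folded configuration with $x=3$,
$y=1$. Compare the fixing effect described in \cite{KPS2}.
\end{ex}

\section{Coulomb control by $n-2$ charges}

By Theorem \ref{direct}(1), positive charges stabilize $P\in\IM$ exactly
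when the weights (\ref{weights}) balance it. This is a system of $n-3$
quadratic equations in $q$. We compare it with the system in which all
$\gamma_{ij}$ equal $1$. The latter is solved by the (non-normalized)
\emph{Wachspress coordinates} \cite{Wac} of an interior point $z$ of $P$:
$$W_k(z)=\frac{\sigma_k}{h_{k-1}(z)\,h_k(z)},\qquad k=1,\dots,n.$$

\begin{lemma}\label{wach}
Let $z$ be an interior point of a strictly convex polygon $P$. The
charges $W_k(z)$ have centre $z$, and the weights $W_i(z)W_j(z)$
balance $P$.
\end{lemma}
Proof. The first claim is classical: by (\ref{cramer}),
$$W_k(z)(z-p_k)=\frac{e_k}{h_k(z)}-\frac{e_{k-1}}{h_{k-1}(z)},$$
and these vectors add up to zero. Hence $\sum_jW_j(z)h(p_j)=Qh(z)$ for
every affine function $h$, where $Q=\sum W_j(z)$. Since
$h_{k-1}(p_k)=h_k(p_k)=0$, equations (\ref{T}) hold with
$T_k=Q/h_k(z)$. \qed

\begin{prp}\label{compare}
Let $P\in\IM$. Let $\gamma_{ij}=\gamma_{ji}$ be arbitrary positive
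numbers, given for all $i\ne j$, and put
$\rho=\max\gamma_{ij}/\min\gamma_{ij}$. Let $q\ne0$ be non-negative
charges whose centre $z$ is an interior point of $P$. If the weights
$\gamma_{ij}q_iq_j$ balance $P$, then all $q_k$ are positive, and
\begin{equation}\label{key}
\rho^{-n}\,\frac{W_i(z)}{W_j(z)}\ \le\ \frac{q_i}{q_j}\ \le\
\rho^{n}\,\frac{W_i(z)}{W_j(z)}\qquad\text{for all } i,j.
\end{equation}
\end{prp}
Proof. We may assume that $\sum q_j=1$. Then $\sum_jq_jh_m(p_j)=h_m(z)$
for every $m$, and all terms of this sum are non-negative. Write the
first equation (\ref{T}) at the vertex $k$ and the second one at the
vertex $k+1$. They take the form
$$\sigma_kT_k=\alpha_k\,q_k\,h_{k-1}(z),\qquad
\sigma_{k+1}T_k=\beta_k\,q_{k+1}\,h_{k+1}(z),$$
where $\alpha_k$ and $\beta_k$ are weighted means of the $\gamma_{ij}$.
Therefore
$$\alpha_k\frac{q_k}{W_k(z)}=T_kh_k(z)=\beta_k\frac{q_{k+1}}{W_{k+1}(z)}.$$
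Thus each of the numbers $q_k/W_k(z)$ is at most $\rho$ times either of
its cyclic neighbours. One of them is positive, and the claim follows. \qed

\begin{thm}\label{exist}
Let $L$ be any linkage, and let $P\in\IM$.
\begin{enumerate}
\item Every interior point of $P$ is the centre of some positive charges
which stabilize $P$.
\item For any two vertices $a\ne b$ and any $\kappa_a,\kappa_b>0$, there
are positive charges which stabilize $P$ and satisfy $q_a=\kappa_a$,
$q_b=\kappa_b$.
\end{enumerate}
\end{thm}
Proof. Take two distinct interior points $z_0,z_1$ of $P$, and put
$z_\tau=(1-\tau)z_0+\tau z_1$. The vectors $q\in\R^n$ such that
$$\sum q_k=1,\qquad \sum q_kp_k=z_\tau\ \text{ for some }\tau=\tau(q)\in\R$$
form an affine space of dimension $n-2$. Let $U$ be its bounded open
subset where all $q_k>0$ and $0<\tau<1$. Let $g$ be a continuous
function on $\overline U$ which is negative for $\tau=0$ and positive
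for $\tau=1$. We claim that some $q\in U$ with $g(q)=0$ stabilizes $P$.

With $\gamma_{ij}$ as in (\ref{weights}) and $0\le s\le1$, define
$H_s:\overline U\to V^*\times\R\cong\R^{n-2}$ by
$$H_s(q)=\Big(\sum_{i<j}(1-s+s\gamma_{ij})\,q_iq_jD_{ij},\ \
(1-s)\big(\tau(q)-\tfrac12\big)+s\,g(q)\Big).$$
The map $H_s$ has no zeros on $\partial U$. Indeed, if some $q_k=0$,
the first component is non-zero by Proposition \ref{compare}. If
$\tau=0$ or $\tau=1$, the second component is non-zero.

By Lemma \ref{wach} and by Proposition \ref{compare} with $\rho=1$, the
map $H_0$ has exactly one zero in $U$, proportional to
$(W_k(z_{1/2}))_k$. On the hyperplane $\tau=1/2$ the first component of
$H_0$ is the form
$$v\mapsto\sum_kq_k\langle p_k-z_{1/2},\,v_k\rangle,$$
which is affine in $q$. An affine map between spaces of the same
dimension with an isolated zero is invertible. The second component of
$H_0$ is $\tau-1/2$, so the zero of $H_0$ is non-degenerate. Hence
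$\deg(H_1,U,0)=\deg(H_0,U,0)=\pm1$, and $H_1$ has a zero in $U$. This
proves the claim.

For (1), make the given point the midpoint of $z_0z_1$ and take
$g=\tau-1/2$.

For (2), take $g=\kappa_aq_b-\kappa_bq_a$. Since $p_a$ is an extreme
point of $P$, a probability vector $q$ whose centre tends to $p_a$ tends
to the $a$th basis vector. The same holds for $p_b$. So $g$ has the
required signs if $z_0$ is close enough to $p_a$ and $z_1$ to $p_b$. It
remains to rescale the resulting $q$. \qed

\medskip
Theorem \ref{exist} contains the conjecture of \cite{KPS}. Together with
(\ref{key}) it also locates the set of all positive stabilizing charges
of $P$. Taken modulo scaling and in logarithmic coordinates, this set is
at finite Hausdorff distance from the surface parametrized by the
Wachspress coordinates.

The degree argument does not provide charges that depend continuously
on $P$. For a special position of the two fixed vertices there is a
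direct construction which does.

\begin{thm}\label{smooth}
Let $L$ be any linkage, and fix $q_2,q_n>0$. The other $n-2$ charges can
be chosen as smooth positive functions of $P\in\IM$ in such a way that
they stabilize $P$ for every $P$.
\end{thm}
Proof. We look for charges of the form $q_1=1/\varepsilon$ and
$q_j=\varepsilon y_j$, $3\le j\le n-1$. The balance condition reads
$$\sum_{j=3}^{n-1}\gamma_{1j}y_jD_{1j}+\gamma_{2n}q_2q_nD_{2n}
+\varepsilon\cdot(\text{a polynomial in }\varepsilon,y)=0.$$
By Lemma \ref{arm}(1), it is equivalent to an equation
\begin{equation}\label{fix}
y=y^0(P)+\varepsilon\,G(P,\varepsilon,y),
\end{equation}
where $y^0$ and $G$ are smooth and $G$ is polynomial in $\varepsilon,y$.

Let us show that $y^0$ is positive. The weights
$w_{1j}=\gamma_{1j}y^0_j$ and $w_{2n}=\gamma_{2n}q_2q_n$, with all other
weights zero, balance $P$. (In tensegrity theory this pattern is known
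as a Gr\"unbaum polygon.) Equations (\ref{T}) give
$\sigma_2T_2=w_{2n}h_1(p_n)>0$ and
$$\sigma_jT_{j-1}=w_{1j}h_j(p_1),\qquad
\sigma_jT_j=w_{1j}h_{j-1}(p_1)\qquad(3\le j\le n-1).$$
Here $h_{j-1}(p_1)$ and $h_j(p_1)$ are positive, so all $w_{1j}$ are
positive by induction.

Consider the box $\Pi_P=\{y: y_j^0/2\le y_j\le2y_j^0\}$. For all
sufficiently small $\varepsilon>0$, locally uniformly in $P$, the
right-hand side of (\ref{fix}) maps $\Pi_P$ into its interior with
Lipschitz constant at most $1/2$. A partition of unity gives a smooth
positive function $\varepsilon(P)$ which is small enough in this sense
at each point. With this $\varepsilon$, equation (\ref{fix}) has a unique
solution in $\Pi_P$. It is positive, and it is smooth in $P$ by the
implicit function theorem. \qed

\section{Coulomb control by $n-3$ charges}

Now let $|F|=3$, and let $K$ be the set of the $n-3$ controlling
vertices. Assume first that every bar has an end in $F$. Three vertices
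meet at most six bars. So, up to a cyclic shift, we are in one of the cases
\begin{equation}\label{cases}
n=4,\ K=\{1\};\qquad n=5,\ K=\{1,3\};\qquad n=6,\ K=\{1,3,5\}.
\end{equation}
The first two are the settings of \cite{KPS} and \cite{KPSZ}. Our
argument treats all three together.

\begin{lemma}\label{indep}
Let positive weights $w_{ij}$ on the diagonals balance $P\in\IM$. Put
$R_i=\sum_jw_{ij}D_{ij}$, the sum being over the diagonals at the vertex
$i$. In the cases (\ref{cases}) the forms $R_i$, $i\in K$, are a basis
of $V^*$.
\end{lemma}
Proof. Let $v\in V$ be annihilated by all $R_i$, $i\in K$. We must show
that $v=0$. Below, all forms are evaluated at $v$, and Lemma
\ref{arm}(2) is used repeatedly. In particular, $D_{k-1,k+1}$ has the
sign of $\theta_k$. By Lemma \ref{arm}(1), it is enough to find a vertex
$i$ at which all $D_{ij}$ vanish. For $n=4$ this is the vertex $1$.

Let $n=5$. Replacing $v$ by $-v$ if necessary, assume $D_{13}\ge0$. Then
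$R_1=R_3=0$ gives $D_{14}\le0$ and $D_{35}\le0$, that is,
$\theta_5,\theta_4\le0$. The chain $3451$ shows that $D_{13}\le0$. So
$D_{13}=0$, and then $D_{14}=0$.

Let $n=6$. Two of the numbers $\theta_2,\theta_4,\theta_6$ are both
non-negative or both non-positive. After an even shift of indices and a
change of sign of $v$, we may assume that $\theta_2,\theta_6\ge0$. Then
$D_{13},D_{15}\ge0$, and $R_1=0$ gives $D_{14}\le0$. The chains $1234$
and $4561$ now show that $\theta_3\le0$ and $\theta_5\le0$.

Next, $D_{36}\le0$ and $D_{25}\le0$. If $\theta_4\ge0$, this follows from
$R_3=R_5=0$, because $D_{13},D_{15},D_{35}\ge0$. If $\theta_4<0$, it
follows from the chains $3456$ and $2345$. The chain $6123$ then gives
$\theta_1\le0$.

Since $\theta_1,\theta_3,\theta_5\le0$, we have
$D_{26},D_{24},D_{46}\le0$. Thus $D_{ij}\le0$ for every diagonal with an
even end. But the weights balance $P$, so $R_1+\dots+R_6=0$, whence
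$R_2+R_4+R_6=0$. Therefore all these $D_{ij}$ vanish, in particular
those at the vertex $2$. \qed

\begin{prp}\label{yes}
Let $|F|=3$, and let every bar have an end in $F$. Then each $P\in\IM$ is
stabilized by exactly one system of positive controlling charges, and
this system depends smoothly on $P$. If $L$ is non-folding, the minimum
point defines a diffeomorphism $(0,\infty)^{n-3}\to\IM$.
\end{prp}
Proof. Fix $P$, and let $N$ be the number of diagonals. Let
$B\subset(0,\infty)^N$ be the set of positive weights on the diagonals
which balance $P$. By Lemmas \ref{arm}(1) and \ref{wach}, $B$ is a
non-empty open convex subset of a linear space of dimension $N-(n-3)$.
Consider the map between $N$-dimensional manifolds
$$\Psi:B\times(0,\infty)^K\to(0,\infty)^N,\qquad
\Psi\big(w,(q_i)_{i\in K}\big)=\Big(\frac{w_{ij}}{q_iq_j}\Big)_{ij},$$
where the charges at $F$ have their fixed values. The systems of
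controlling charges which stabilize $P$ correspond bijectively to the
preimages of the point $(-f'(x_{ij}^2))_{ij}$. We show that $\Psi$ is
bijective.

\emph{$\Psi$ is a local diffeomorphism.} Let $(\dot w,\dot q)$ lie in the
kernel of $d\Psi$. Put $\lambda_i=\dot q_i/q_i$, so that $\lambda_i=0$ on
$F$. Then $\dot w_{ij}=(\lambda_i+\lambda_j)w_{ij}$, and
$$0=\sum\dot w_{ij}D_{ij}=\sum_{i\in K}\lambda_iR_i .$$
By Lemma \ref{indep}, $\lambda=0$, and hence $\dot w=0$.

\emph{$\Psi$ is proper.} Let $\Psi(w^\nu,q^\nu)$ stay in a compact set,
and let $z^\nu$ be the centre of the charges $q^\nu$. Apply Proposition
\ref{compare} with $\gamma=\Psi(w^\nu,q^\nu)$ on the diagonals and
$\gamma=1$ on the bars; then $\rho$ is bounded. So the ratios
$W_i(z^\nu)/W_j(z^\nu)$, $i,j\in F$, are bounded. Pass to a subsequence
with $z^\nu\to z$, and suppose that $z$ lies on the boundary of $P$.
Then $W_i(z^\nu)\to\infty$ if $p_i$ is an end of a bar containing $z$,
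and $W_i(z^\nu)$ is bounded otherwise. The first alternative holds for
some $i\in F$ by our hypothesis, and hence for all three. This forces
$z=p_k$ and $F=\{k-1,k,k+1\}$ for some $k$. But then
$$\frac{W_k(z^\nu)}{W_{k-1}(z^\nu)}=
\frac{\sigma_k\,h_{k-2}(z^\nu)}{\sigma_{k-1}\,h_k(z^\nu)}\to\infty,$$
a contradiction. So $z$ is an interior point. By (\ref{key}) the charges
$q^\nu$, and with them the weights $w^\nu$, are bounded away from $0$ and
$\infty$. A subsequence therefore converges in $B\times(0,\infty)^K$.

A proper local diffeomorphism is a covering. The domain of $\Psi$ is
connected and its target is simply connected, so $\Psi$ is bijective.

We have shown that $\varphi$, restricted to those $q\in\mathcal O$ which
have the fixed values on $F$, is a bijection onto $\IM$. The derivative
of $d_PE$ with respect to $\ln q_i$ is $-2R_i$, and the Hessian of $E$ is
non-degenerate. By Lemma \ref{indep}, this bijection is a diffeomorphism.
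The last claim follows from Theorem \ref{direct}(3). \qed

\medskip
It was observed in \cite{KPS} that two adjacent charges do not control
the equilateral pentagon. The following proposition shows that adjacency
is an obstruction for every linkage.

\begin{prp}\label{no}
Let $|F|=3$, and let some bar have no end in $F$. Then there is a
non-empty open subset of $\IM$ no point of which is stabilized by
positive controlling charges.
\end{prp}
Proof. Number the vertices so that this bar is $p_np_1$. Then
$F=\{a,b,c\}$ with $1<a<b<c<n$. The chains $p_{a-1}\dots p_b$ and
$p_b\dots p_{c+1}$ have no common bar, and neither contains $p_np_1$. So
one of them is strictly shorter than half of the perimeter. Reversing
the numbering if necessary, we assume that it is the first one.

Replace this chain by a single bar of the same length. All bars of the
new linkage are shorter than half of the perimeter, so it has a strictly
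convex configuration $P^*$. Its vertices include the four distinct points
$p_{a-1},p_b,p_c,p_{c+1}$. Subdividing the side $S=p_{a-1}p_b$, we get a
convex configuration $P^0$ of $L$ whose angles equal $\pi$ exactly at
$p_a,\dots,p_{b-1}$.

The configuration $P^0$ lies in the closure of $\IM$. Indeed, bend the
chain by the same small angle at each of its inner vertices. Its chord
becomes slightly shorter than $S$. Shorten the side $S$ of $P^*$
accordingly, changing only one triangle of a triangulation of $P^*$, and
attach the bent chain from the outside.

So it suffices to show that no strictly convex configuration near $P^0$
is stabilized. Suppose, on the contrary, that $P^\nu\to P^0$, where
$P^\nu\in\IM$ is stabilized by positive charges with the fixed values on
$F$. We may assume that their centres $z^\nu$ converge to a point $z$ of
the closed polygon $P^*$. Write $\sigma_k,h_k,W_k$ for the quantities of
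$P^\nu$, evaluated at $z^\nu$. The vertices of $P^0$ are distinct, so the
number $\rho$ for the coefficients (\ref{weights}) stays bounded. By
Proposition \ref{compare},
\begin{equation}\label{ratios}
W_a/W_b\ \text{ and }\ W_c/W_b\ \text{ are bounded away from zero.}
\end{equation}

The numbers $\sigma_b$ and $\sigma_c$ have positive limits, and all $h_k$
are bounded. Hence $W_b$ is bounded away from zero, and by (\ref{ratios})
so is $W_a=\sigma_a/(h_{a-1}h_a)$. Since $\sigma_a\to0$, we get
$h_{a-1}h_a\to0$. Each of $h_{a-1}$, $h_a$, $h_{b-1}$ tends to the
distance from $z$ to the line of $S$. Therefore $z\in S$ and
$h_{b-1}\to0$. Now consider
$$\frac{W_c}{W_b}=\frac{\sigma_c}{\sigma_b}\cdot\frac{h_{b-1}}{h_c}
\cdot\frac{h_b}{h_{c-1}} .$$
The side $p_cp_{c+1}$ of the strictly convex polygon $P^*$ is disjoint
from $S$. So $h_c$ has a positive limit, and the second factor tends to
zero. If $c=b+1$, the third factor equals $1$. If $c>b+1$, the side
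$p_{c-1}p_c$ is also disjoint from $S$, and the third factor is bounded.
Thus $W_c/W_b\to0$, which contradicts (\ref{ratios}). \qed

\begin{ex}
Take the heptagon with unit sides, and fix the charges at the vertices
$2,4,6$. Let $P^0$ be any strictly convex pentagon $p_1p_4p_5p_6p_7$ with
sides $3,1,1,1,1$, with $p_2$ and $p_3$ on the long side. No positive
charges at the vertices $1,3,5,7$ stabilize a strictly convex heptagon
sufficiently close to $P^0$.
\end{ex}

\begin{thm}\label{main}
Let $L$ be any linkage with $n\ge4$ bars, and let arbitrary positive
charges be fixed at a set $F$ of its vertices. Positive charges at the
other vertices give a complete control of strictly convex configurations
if and only if
\begin{enumerate}
\item $|F|\le2$, or
\item $|F|=3$ and every bar has an end in $F$.
\end{enumerate}
Hence the least number of controlling charges equals $n-3$ for $n\le6$
and $n-2$ for $n\ge7$. For a suitable choice of this least number of
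vertices, the controlling charges can be taken to be smooth functions
on $\IM$.
\end{thm}
Proof. For $|F|\le2$ apply Theorem \ref{exist}(2), and for $|F|=3$ apply
Propositions \ref{yes} and \ref{no}. Let $|F|\ge4$. By Theorem
\ref{direct}(2), the stabilized strictly convex configurations form a
smooth image of a manifold of dimension at most $n-4$. This image has
measure zero in $\IM$.

Condition (2) can be met exactly when $n\le6$, see (\ref{cases}). The last
claim follows from Proposition \ref{yes} for $n\le6$ and from Theorem
\ref{smooth} for $n\ge7$. \qed

\medskip
As a consequence, the navigation of pentagons from \cite{KPSZ} extends to
all $n$. As in that paper, the charges are changed slowly, and the linkage
is assumed to follow the minimum of $E$.

\begin{alg}
Let $P(t)$, $0\le t\le1$, be a prescribed continuous path in $\IM$.
\begin{enumerate}
\item For $n\le6$ choose the controlling vertices as in (\ref{cases}). For
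$n\ge7$ choose all vertices except $2$ and $n$.
\item At time $t$ apply the charges assigned to $P(t)$ by Proposition
\ref{yes} or by Theorem \ref{smooth}, respectively. In the second case
they are found by iterating (\ref{fix}).
\end{enumerate}
The charges vary continuously, and at each moment $P(t)$ is the unique
global minimum of $E$ and is non-degenerate.
\end{alg}

\begin{rem}
If $L$ is non-folding and only the ends of the path matter, it is enough
to compute stabilizing charges for $P(0)$ and $P(1)$ and to interpolate
linearly. By Theorem \ref{direct}, the minimum moves smoothly and stays
strictly convex.
\end{rem}

\section{Concluding remarks}

Theorem \ref{exist} shows that the centre of charge maps the positive
stabilizing charges of $P$, taken up to a common factor, onto the interior
of $P$. We do not know whether this map is injective for the Coulomb
potential. If it is, its inverse is an electrostatic system of barycentric
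coordinates on $P$.

All charges in this paper are positive, as in the problem of convex
control posed in \cite{KPS}. Positivity is essential in Proposition
\ref{compare}, and our lower bound $n-2$ says nothing about controlling
charges of both signs.

Finally, Theorem \ref{direct} leaves room for self-intersecting local
minima, and by \cite{KPS} they occur already for $n=4$. For quadrilaterals
the algorithm of \cite{KPS} gets around them by first switching the charge
off. It would be interesting to have, for every $n$, a sequence of charges
which brings an unknown self-intersecting planar configuration to a convex
position.

\end{document}
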